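# Guarding Correlated Linear Secrets: A √(6/π) Approximation Threshold for Union Privacy at Small Risk under Diffuse Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A data holder often has to hide many summary statistics that depend on the same parameters. Under *union privacy*, protection fails once an attacker guesses any one of them within its tolerance. We study the least worst-case distortion that keeps this risk at most $T$. We allow arbitrary linear secrets and tolerances, in families whose Wasserstein-2 distance is the Euclidean distance between parameters.

We give a convex program, with value $\Psi$, such that under every prior every mechanism needs distortion at least $(1-3T)\Psi/T$. If $T\le 1/4$ and the prior is nearly flat at the scale of the distortion, an explicit bounded noise achieves distortion $\sqrt{6/\pi}\,\Psi/(T(1-T))$. Approximating the optimal distortion within any factor below $\sqrt{6/\pi}\approx1.382$ is NP-hard, even for such priors. Unless P = NP, this constant is therefore the exact limit of efficient approximation for these priors as $T\to0$. For priors with a compactly supported density, both distortion bounds extend to smooth nonlinear secrets and smooth families in the limit of small tolerances.

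## 1 Introduction

A firm that shares data may wish to conceal its regional revenues, their totals, the differences between them, and several quantiles of each. These secrets are correlated: a perturbation that moves one of them moves many others. A good release mechanism should exploit this.

Lin, Wang, Sekar and Fanti [2] introduced summary statistic privacy for one secret. Wang, Wei, Ghassemi, Kreačić and Potluru [1] extended it to $d$ secrets and asked for the least distortion compatible with a bound on the probability that some secret is guessed. Their optimality analysis treats secrets that are distinct coordinates of a Gaussian parameter. Even there, their approximation factor grows without bound as the tolerances become unequal.

This leaves three questions. Which property of a collection of secrets determines the cost of hiding it? Which mechanism attains that cost? Can such a mechanism be found efficiently? We answer them for arbitrary linear secrets under diffuse priors. Throughout, $\kappa=\sqrt{6/\pi}$.

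### 1.1 Main contributions

The first three results concern linear secrets with Euclidean distortion.

**Privacy-Distortion Tradeoff Analysis (§4).** We define a convex program with value $\Psi$. Under every prior, a mechanism with distortion $\Delta$ has risk at least $\Psi/(\Delta+3\Psi)$.

**Mechanism Design (§5).** We construct an additive noise of radius $\Delta$ whose risk is at most $\kappa\Psi/\Delta$, plus a term measuring the variation of the prior at scale $\Delta$. The mechanism does not use the prior. The constant is independent of the dimension, the number of secrets, their correlations and their tolerances.

**Computational Limits (§6).** For every fixed budget $T\in(0,1)$, it is NP-hard to approximate the optimal distortion within any factor below $\kappa$. For diffuse priors this matches our mechanism as $T\to0$.

**Smooth Secrets and Families (§7).** Suppose the prior has a compactly supported density and the tolerances tend to zero. Then the bounds extend to smooth families and smooth secrets with nonvanishing gradients. The leading term is the prior average of a local version of $\Psi$.

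## 2 Related Work

**Summary Statistic Privacy.** The closest works are [1, 2], and we use the metrics of [1] unchanged. We do not use its general lower bound, which conflicts with an example given in §7. Table 1 compares the settings.

**Leakage-Based Methods.** Statistic maximal leakage [3] is a prior-independent measure for a known secret. It is NP-hard to evaluate for a given mechanism [3], whereas our hardness result concerns the best achievable distortion. Pääkkönen [4] finds optimal additive masks for one integer secret against one or several guesses.

**Optimized Noise Covariance.** In differential privacy, correlated Gaussian noise is nearly optimal for linear queries [5] and for unbiased mean estimation [6]. Optimizing a covariance is the starting point here too. Gaussian noise itself is unavailable, because its worst-case distortion is infinite.

**Planks and Semidefinite Rounding.** A guess of a linear secret is correct on a slab, so our problem is related to fractional coverings of a ball by slabs [7]. Archimedes' theorem, that each coordinate of a uniform point on $S^2$ is uniform, is a classical tool there. Our reduction uses the construction and decoding argument of Briët, Regev and Saket [8], which follows [9]. They prove that the constant $\sqrt{2/\pi}$ for the little Grothendieck problem is tight. We adapt their construction from $L_1$ norms to guessing probabilities.

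*Table 1: Comparison with earlier guarantees.*

| | Secrets in the optimality analysis | Approximation factor | Matching hardness |
|---|---|---|---|
| [2] | one secret, specific families | small constant | no |
| [1] | distinct Gaussian coordinates | depends on tolerances and bins | no |
| This paper | any linear secrets | $\kappa(1+O(T))$ for diffuse priors | yes, as $T\to0$ |

## 3 Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm and $U$ for a uniform variable on $[-1,1]$. Distinct random factors in a distributional identity are independent.

**Data, Secrets and Threat Model.** The data distribution has a parameter $\theta\in\Theta\subseteq\mathbb R^q$, drawn from a prior $\omega$. The secrets are $g_1(\theta),\dots,g_d(\theta)$, with tolerances $\epsilon_i>0$. A randomized mechanism $\mathcal M$ releases $\theta'\in\Theta$. The attacker knows $\omega$ and $\mathcal M$, observes $\theta'$, and may randomize.

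### 3.1 Metrics and assumptions

Let $\mathfrak D(\theta,\theta')$ be the Wasserstein-2 distance between the two data distributions. Following [1], the risk and the distortion are

$$\Pi=\sup_{\hat g}\mathbb P\big(\exists i:\ |\hat g_i(\theta')-g_i(\theta)|\le\epsilon_i\big),\qquad \Delta_{\mathcal M}=\sup_{\theta\in\operatorname{Supp}\omega,\ \theta'\in\operatorname{Supp}\mathcal M(\theta)}\mathfrak D(\theta,\theta').$$

The objective is $\Delta_{\rm opt}(T)=\inf\{\Delta_{\mathcal M}:\Pi\le T\}$.

**Linear Model.** Except in Theorem 7.2, $\Theta$ is closed and convex, $\mathfrak D(\theta,\theta')=|\theta-\theta'|$, and $g_i(\theta)=a_i\cdot\theta$ with $a_i\ne0$. This covers location families. It also covers diagonal Gaussians parametrized by means and standard deviations, where each marginal quantile is a linear secret. The $a_i$ may repeat, which models repeated guesses.

**Diffuse Priors.** Let $\rho(r)$ be the supremum of the total variation distance between $\omega$ and its translates by vectors of length at most $r$. For a uniform prior on a cube of side $L$, we have $\rho(r)\le\sqrt q\,r/L$. For every prior with a density, $\rho(r)\to0$ as $r\to0$.

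## 4 General Lower Bound on Privacy-Distortion Tradeoffs

Let $\psi(\lambda)=18\lambda/(1+10\lambda)$, applied to matrices through their eigenvalues. Define

$$w_\Sigma(a)^2=\min\{3a^\top\Sigma a,\ a^\top\psi(\Sigma)a\},\qquad \Psi=\min_{\Sigma\succeq0,\ \operatorname{tr}\Sigma=1}\ \sum_{i=1}^d\frac{\epsilon_i}{w_\Sigma(a_i)}.\tag{1}$$

Minimizing separately in each eigendirection gives

$$a^\top\psi(\Sigma)a=\min_v\left\{\tfrac95|a-v|^2+18\,v^\top\Sigma v\right\}.\tag{2}$$

Hence $w_\Sigma(a)^2$ is concave and nondecreasing in $\Sigma$, and (1) is a convex program. Replacing $\Sigma$ by $(1-\eta)\Sigma+\eta I/q$ costs a factor of at most $(1-\eta)^{-1/2}$ and keeps the denominators away from zero. The ellipsoid method therefore solves (1) to any fixed relative accuracy in polynomial time.

A simpler quantity has the same order. Since $\psi(\lambda)\ge18\lambda/11$ on $[0,1]$,

$$\frac{\Phi}{\sqrt3}\le\Psi\le\sqrt{\frac{11}{18}}\,\Phi,\qquad\text{where}\quad\Phi=\min_{\Sigma\succeq0,\ \operatorname{tr}\Sigma=1}\sum_i\frac{\epsilon_i}{\sqrt{a_i^\top\Sigma a_i}}.\tag{3}$$

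**Theorem 4.1 (Lower bound).** *In the linear model, under any prior, every mechanism with distortion at most $\Delta>0$ satisfies*

$$\Pi\ge\max\left\{\frac{\Psi}{\Delta+3\Psi},\ 1-e^{-\Psi/(3\Delta)}\right\}.$$

(Proof in App. A.1.) The first bound is the stronger one at small risk. The second remains useful for every budget $T<1$.

**Proof Sketch.** Consider any law of the error $\theta-\theta'$ on the unit ball, with second moment $\Sigma$. We show that it cannot hide $a\cdot\theta$ much better than a uniform error of half-width $w_\Sigma(a)$ would. The first term of $w_\Sigma$ comes from the variance of the error, and the second also uses its bounded range. A minimax argument turns these single-secret bounds into one randomized attack that works for every error vector.

## 5 Data Release Mechanism

For real $N>1$, let $\xi_N$ have density proportional to $(1-x^2)^{(N-3)/2}$ on $(-1,1)$. For integer $N$, this is one coordinate of a uniform point on $S^{N-1}$. In particular $\xi_3\overset d=U$. The Gaussian with the same density at zero has variance

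$$\ell(N)=\frac{\Gamma((N-1)/2)^2}{2\,\Gamma(N/2)^2}.$$

The function $\ell$ decreases from $\infty$ to $0$, with $\ell(2)=\pi/2$ and $\ell(3)=2/\pi$.

Our mechanism spends its radius one eigendirection at a time. Its squared coordinates follow a stick-breaking law in the sense of Connor and Mosimann [10].

> **Algorithm 1: Data release mechanism for correlated linear secrets.**
>
> **Input:** parameter $\theta$, vectors $a_i$, tolerances $\epsilon_i$, radius $\Delta$.
>
> 1. Solve (1). Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the nonzero eigenvalues of the solution $\Sigma$, with orthonormal eigenvectors $e_j$.
> 2. If $\lambda_1\le2/\pi$, set $\tau_j=\lambda_j$. Otherwise set $\tau_1=2/\pi$ and $\tau_j=\frac4{\pi^2}\cdot\frac{\lambda_j}{1-\lambda_1}$ for $j\ge2$.
> 3. Define $N_1,\dots,N_r$ by $\ell(N_1)=\tau_1$ and $\ell(N_{j+1})=\ell(N_j-1)\,\tau_{j+1}/\tau_j$.
> 4. Draw independent $W_j\overset d=\xi_{N_j}$ and set $Z=\sum_j\big(W_j\prod_{k<j}\sqrt{1-W_k^2}\big)e_j$.
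> 5. Release the point of $\Theta$ nearest to $\theta-\Delta Z$.

**Theorem 5.1 (Bounded noise).** *For every $\Sigma\succeq0$ of trace one, steps 2–4 are well defined and $|Z|\le1$. For all $a\in\mathbb R^q$, $y\in\mathbb R$ and $\epsilon>0$,*

$$\mathbb P(|a\cdot Z-y|\le\epsilon)\le\frac{\kappa\,\epsilon}{w_\Sigma(a)}.$$

(Proof in App. A.2.) When $\lambda_1\le2/\pi$, the proof shows that no marginal density of $Z$ exceeds the peak of the corresponding marginal of $\mathcal N(0,\Sigma)$. Confining the noise to the unit ball then costs nothing. This is impossible when $\lambda_1>2/\pi$, since a density on $[-1,1]$ has supremum at least $1/2$. The second term of $w_\Sigma$ accounts for that case.

**Theorem 5.2 (Mechanism privacy-distortion tradeoff).** *In the linear model, Algorithm 1 has distortion at most $\Delta$ and risk $\Pi\le\kappa\Psi/\Delta+\rho(\Delta)$. Consequently, if $T\le1/4$ and*

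$$\rho(2\Psi/T)\le T^2,\tag{4}$$

*then*

$$(1-3T)\,\frac\Psi T\ \le\ \Delta_{\rm opt}(T)\ \le\ \frac{\kappa}{1-T}\cdot\frac\Psi T .$$

(Proof in App. A.3.)

## 6 Computational Limits of Mechanism Design

The gap of $\kappa$ in Theorem 5.2 cannot be removed by a better efficient relaxation or mechanism, unless P = NP.

**Theorem 6.1 (Hardness of approximation).** *Fix $T\in(0,1)$ and $1\le\kappa'<\kappa$. Given rational vectors $a_i$, tolerances and a cube, it is NP-hard to approximate $\Delta_{\rm opt}(T)$ within a factor $\kappa'$, for the family $\mathcal N(\theta,I)$ with $\theta$ uniform on the cube. This holds even when all tolerances are equal and (4) is satisfied.*

(Proof in App. A.4.) Suppose P ≠ NP and $T\le1/4$. On instances satisfying (4), the infimum of the polynomial-time approximation factors then lies between $\kappa$ and $\kappa/((1-T)(1-3T))$.

**Proof Sketch.** We encode a Label Cover instance in the secrets. If it is satisfiable, some bounded noise gives every secret a uniformly distributed error. Otherwise, every error vector looks like a mixture of centered Gaussians when viewed through a random secret. At equal variance, the Gaussian peak density is $\sqrt{12}/\sqrt{2\pi}=\kappa$ times the uniform one.

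## 7 Case Studies and Smooth Secrets

By (3), the following formulas give $\Psi$ up to an absolute constant.

**Proposition 7.1.**

1. *For orthonormal $a_i$, $\Phi=(\sum_i\epsilon_i^{2/3})^{3/2}$.*
2. *If the secrets are the $d=\binom qk$ sums of $k$ out of $q$ coordinates, each with tolerance $\epsilon$, then $\Phi=d\epsilon\sqrt q/k$.*

(Proof in App. A.5.) In the second case, the isotropic choice $\Sigma=I/q$ gives a value $\sqrt k$ times larger.

**Relation to the Earlier Lower Bound.** For three Gaussian means with tolerance $\epsilon$, Theorem 4.1 and Proposition 6.1 of [1] give a lower bound asymptotic to $3\sqrt3\,\epsilon/T$ as $T\to0$. However, uniform noise on a sphere of radius $\Delta$ has uniform coordinates, so its risk is at most $3\epsilon/\Delta+\rho(\Delta)$ by (12) below. That lower bound therefore fails for small $T$ and wide priors. Its proof assumes that one pair of parameters realizes the ranges of all secrets at once.

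**Smooth Model.** We now drop linearity and assume the following.

- $\Theta$ is open, and $\omega$ has a density and compact support $K\subset\Theta$.
- Each $g_i$ is continuously differentiable, with nonzero gradient on $K$.
- $\mathfrak D$ induces the usual topology on $\Theta$. For a continuous positive definite $G(\theta)$, we have $\mathfrak D(\theta,\theta+v)=(1+o(1))|G(\theta)^{1/2}v|$ as $v\to0$, uniformly on $K$.

Gaussians with general nonsingular covariance satisfy the last condition [11], so the secrets may include correlation coefficients. Let $\Psi(\theta)$ be the value of (1) for $a_i=G(\theta)^{-1/2}\nabla g_i(\theta)$.

**Theorem 7.2 (Smooth secrets).** *In the smooth model, let $\Delta^\delta_{\rm opt}(T)$ be the optimum for tolerances $\delta\epsilon_i$. For every $T\in(0,1)$,*

$$\frac{\mathbb E\Psi(\theta)}T-3\max_K\Psi\ \le\ \liminf_{\delta\to0}\frac{\Delta_{\rm opt}^\delta(T)}\delta\ \le\ \limsup_{\delta\to0}\frac{\Delta_{\rm opt}^\delta(T)}\delta\ \le\ \kappa\,\frac{\mathbb E\Psi(\theta)}T .$$

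(Proof in App. A.6.)

## 8 Conclusion and Future Work

For linear secrets, diffuse priors and small risk, one convex program determines the cost of union privacy to the best factor possible in polynomial time, unless P = NP. The exact threshold at a fixed budget $T$ remains open. We also leave open group privacy with correlated secrets, and the behavior of the mechanism under repeated releases.

# Appendix

## A Proofs

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Let $|X|\le1$ almost surely and $\mathbb EXX^\top\preceq\Sigma$. Then*

$$Q:=\sup_y\mathbb P(|a\cdot X-y|\le\epsilon)\ge\frac{\epsilon}{w_\Sigma(a)+2\epsilon}.$$

*Proof.* Put $h=\epsilon/Q$ and $Y=a\cdot X+\epsilon U$, with $U$ independent of $X$. The density of $Y$ is at most $1/(2h)$, so $|Y|$ stochastically dominates $h|U|$. Comparing second moments gives the known bound [12]

$$h^2\le3a^\top\Sigma a+\epsilon^2.$$

For any $v$, let $r=|a-v|+\epsilon$. Then $|Y|\le r+|v\cdot X|$, so

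$$v^\top\Sigma v\ge\mathbb E(h|U|-r)_+^2=\frac{(h-r)_+^3}{3h}.$$

We claim that $h^2\le\frac95r^2+6(h-r)_+^3/h$. This is clear for $h\le r$. Otherwise scale to $r=1$ and put $u=5h-6\ge-1$. Then

$$6(h-1)^3-h\left(h^2-\tfrac95\right)=\frac{u^3-9u+12}{25}\ge\frac{12-6\sqrt3}{25}>0.$$

Thus $h^2\le\frac95(|a-v|+\epsilon)^2+18v^\top\Sigma v$. The triangle inequality and (2) give $h\le(a^\top\psi(\Sigma)a)^{1/2}+2\epsilon$. The two bounds together give $h\le w_\Sigma(a)+2\epsilon$. ∎

Both attacks below guess $\hat g_i=g_i(\theta')+Y_i$, with independent offsets $Y_i$ whose laws are fixed in advance. Their guarantees hold for each fixed error $x=\theta-\theta'$ with $|x|\le\Delta$. They therefore hold for every prior and mechanism.

**First bound.** Fix $\eta\in(0,1)$ and continuous functions $k_i$ with

$$\mathbf 1\{|z|\le(1-\eta)\epsilon_i\}\le k_i(z)\le\mathbf 1\{|z|\le\epsilon_i\}.$$

Consider the zero-sum game with payoff $\sum_ik_i(a_i\cdot x-y_i)$, where $|x|\le\Delta$ and $|y_i|\le\Delta|a_i|$.

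For any law of $x$, the second moment of $x/\Delta$ is dominated by some $\Sigma$ of trace one. Apply Lemma A.1 to each secret. Since $s\mapsto s/(1+2s)$ is increasing and subadditive, some $y$ has expected payoff at least

$$S=\frac{(1-\eta)\Psi}{\Delta+2(1-\eta)\Psi}.$$

By the minimax theorem for continuous games on compact sets, one law of $y$ has expected payoff at least $S$ against every $x$. The payoff is a sum over $i$, so we may replace this law by the product of its marginals.

For each $x$, the guesses then succeed independently, with probabilities $p_i$ summing to at least $S$. Hence

$$\Pi\ge1-e^{-S}\ge\frac S{1+S}.$$

Letting $\eta\to0$ gives the first bound.

**Second bound.** Let $\Sigma$ attain $\Phi$, and put $\sigma_i^2=a_i^\top\Sigma a_i$. Moving $\Sigma$ towards $xx^\top/|x|^2$ cannot decrease the objective, so

$$\sum_i\frac{\epsilon_i}{\sigma_i}\cdot\frac{(a_i\cdot x)^2}{\sigma_i^2}\le\Phi|x|^2.$$

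The weights $\epsilon_i/\sigma_i$ sum to $\Phi$. By Markov's inequality, the indices with $|a_i\cdot x|\le\sqrt3\Delta\sigma_i$ have total weight at least $2\Phi/3$.

Cover $[-\sqrt3\Delta\sigma_i,\sqrt3\Delta\sigma_i]$ by $n_i=\lceil\sqrt3\Delta\sigma_i/\epsilon_i\rceil$ intervals of length $2\epsilon_i$. Let $Y_i$ be the midpoint of a uniformly chosen one. For the indices above, the guess fails with probability at most

$$1-1/n_i\le2^{-\epsilon_i/(\sqrt3\Delta\sigma_i)},$$

because $(1-1/n)^{n-1}\le1/2$ for $n\ge2$. So all guesses fail with probability at most $\exp\big(-\frac{2\ln2}{3\sqrt3}\Phi/\Delta\big)$. By (3), this is at most $e^{-\Psi/(3\Delta)}$. ∎

### A.2 Proof of Theorem 5.1

**Preliminaries.** For a nonnegative random variable $Y$, let $H(Y)=(\mathbb EY^{-1/2})^{-2}$. The functional $H$ is monotone and homogeneous, and it is multiplicative on independent variables. By the reverse Minkowski inequality, $H(Y+Y')\ge H(Y)+H(Y')$ under any joint law. Conditioning on $Y$ gives

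$$\mathbb P(|U\sqrt Y-y|\le\epsilon)\le\epsilon/\sqrt{H(Y)}.\tag{5}$$

For $1<M\le N$, let $\beta_{M,N}\sim\mathrm{Beta}(M/2,(N-M)/2)$, with $\beta_{M,M}=1$. The product rule and the moment formula for beta variables give

$$\xi_N\overset d=\sqrt{\beta_{M,N}}\;\xi_M,\qquad\beta_{M,N}\,\beta_{N,N'}\overset d=\beta_{M,N'},\qquad H(\beta_{M,N})=\frac{\ell(N)}{\ell(M)}.\tag{6}$$

For $N>2$, the pair $(\xi_N,\sqrt{1-\xi_N^2}\,\xi_{N-1})$ has density proportional to $(1-x^2-y^2)^{(N-4)/2}$ on the unit disc. This is rotation invariant, so

$$u\,\xi_N+v\sqrt{1-\xi_N^2}\;\xi_{N-1}\overset d=\sqrt{u^2+v^2}\;\xi_N.\tag{7}$$

Finally, as Watson [13] observed, Gauss's formula for ${}_2F_1(-\frac12,-\frac12;\frac N2-1;1)$ yields

$$\frac1{\ell(N)}=N-\frac32+2\sum_{m\ge2}\frac{\big((-\frac12)_m\big)^2}{m!\,(N/2)_{m-1}}\qquad(N>1),$$

where $(x)_m$ is the rising factorial. The sum is positive and decreasing in $N$. Therefore, for $N>2$,

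$$\frac1{\ell(N)}\ge N-\frac32,\qquad0<\frac1{\ell(N)}-\frac1{\ell(N-1)}\le1.\tag{8}$$

**Step 1: the construction is well defined.** Put $B_j=\tau_j/\ell(N_j)$, so $B_1=1$. If $N_j>2$ and $j<r$, then $N_{j+1}$ is defined and $B_{j+1}=\tau_j/\ell(N_j-1)$. By (8),

$$B_j-\tau_j\le B_{j+1}\le B_j.$$

If $\lambda_1\le2/\pi$, then $N_1\ge3$ and $B_1=\sum_k\tau_k$. Otherwise $N_1=3$, and if $r\ge2$ then $B_2=4/\pi^2=\sum_{k\ge2}\tau_k$.

From that index onwards, induction gives $B_j\ge\sum_{k\ge j}\tau_k$. This implies $\ell(N_j)\le1<\ell(2)$, so $N_j>2$ and the induction continues. The $\tau_j$ are nonincreasing, so $N_{j+1}\ge N_j-1$. Also $|Z|^2=1-\prod_j(1-W_j^2)\le1$.

**Step 2: every marginal is a mixture of uniform laws.** Write $\alpha_j=a\cdot e_j$. Take independent $\beta_1=\beta_{3,N_1}$ and $\beta_{j+1}=\beta_{N_j-1,N_{j+1}}$, and put $R_j=\beta_1\cdots\beta_j$.

Define $S_r=\alpha_rW_r$ and $S_j=\alpha_jW_j+\sqrt{1-W_j^2}\,S_{j+1}$, so that $S_1=a\cdot Z$. By (6), (7) and backward induction,

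$$S_j\overset d=\sqrt{Y_j}\,\xi_{N_j},\qquad\text{where } Y_r=\alpha_r^2,\quad Y_j=\alpha_j^2+\beta_{j+1}Y_{j+1}.$$

One more use of (6) gives

$$a\cdot Z\overset d=U\sqrt Y,\qquad Y=\sum_j\alpha_j^2R_j,\qquad H(R_j)=\frac\pi2\tau_j.$$

By (5), it remains to prove

$$H(Y)\ge\frac\pi6\,w_\Sigma(a)^2.\tag{9}$$

If $\lambda_1\le2/\pi$, superadditivity gives $H(Y)\ge\frac\pi2a^\top\Sigma a$, which implies (9). If $\lambda_1=1$, then $H(Y)=\alpha_1^2$ and $w_\Sigma(a)^2=\frac{18}{11}\alpha_1^2$, so (9) holds again.

From now on, let $2/\pi<\lambda_1<1$. Put

$$b=1-\lambda_1,\qquad\nu_j=\lambda_j/b\ \ (j\ge2),\qquad s^2=\sum_{j\ge2}\nu_j\alpha_j^2.$$

Then $R_1=1$ and $H(R_j)=\frac2\pi\nu_j$ for $j\ge2$. If $s^2\ge\alpha_1^2$, then

$$\frac\pi2a^\top\Sigma a=\frac\pi2(\lambda_1\alpha_1^2+bs^2)\le\alpha_1^2+\Big(\frac\pi2-1\Big)s^2\le\alpha_1^2+\frac2\pi s^2\le H(Y).$$

So we may assume $s^2<\alpha_1^2=1$. In this case superadditivity alone is too weak, and we use the spread of the $R_j$.

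**Step 3: a comparison lemma.** For $j\ge2$, define $M_j>2$ by $\ell(M_j)=\nu_j$.

**Lemma A.2.** *For $j\ge2$ and every nonnegative concave $\phi$ on $(0,\infty)$,*

$$\mathbb E\phi(R_j^{-1/2})\le\mathbb E\phi(\beta_{2,M_j}^{-1/2}).$$

*Proof.* We have $N_2=M_2$, which gives equality for $j=2$. By independence and (6), the induction step reduces to the same inequality between

$$\beta=\beta_{N_j-1,N_{j+1}}\quad\text{and}\quad\beta'=\beta_{M_j,M_{j+1}}.$$

Both have $H=\nu_{j+1}/\nu_j$. If this ratio is one, both variables equal one.

Otherwise, let $f$ and $f'$ be their densities. Since $B_j\le B_2$, we have $\ell(N_j)\ge\nu_j$, and hence $N_j\le M_j$. So $f/f'$ is proportional to $x^{-p}(1-x)^{-p'}$ with $p>0$. If $p'\le0$, this ratio would be strictly decreasing, contradicting $\mathbb E\beta^{-1/2}=\mathbb E\beta'^{-1/2}$.

Thus $\log(f/f')$ is strictly convex and tends to $+\infty$ at both endpoints. It follows that $f-f'$ is negative on an interval $(x_1,x_2)$ and nonnegative outside it.

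We finish with the cut criterion [14]. Let $A$ be the affine function that agrees with $\phi$ at $x_1^{-1/2}$ and $x_2^{-1/2}$. By concavity,

$$(\phi-A)(x^{-1/2})\,\big(f(x)-f'(x)\big)\le0\quad\text{for all }x\in(0,1).$$

The integral of $A(x^{-1/2})(f-f')$ is zero, so integrating proves the claim. ∎

**Step 4: a lower bound on $H(Y)$.** Let $E$ be a standard exponential variable and $F(x)=H(1+xE)$. The function $F$ is increasing and concave, with $F(0)=1$. Moreover,

$$F(3/4)^{-1/2}=\sqrt{4\pi/3}\;e^{4/3}\operatorname{erfc}\big(\sqrt{4/3}\big)=0.7956\ldots<\sqrt{2/\pi}=0.7978\ldots$$

Hence $F(3/4)>\pi/2$, and concavity gives $F(x)\ge\min\{\pi/2,\ 1+0.76x\}$.

For $x\ge0$, apply Lemma A.2 with the concave function $\phi(u)=u/\sqrt{u^2+x}$. This gives $H(1+xR_j)\ge H(1+x\beta_{2,M_j})$.

Next, $E$ is distributed as $\beta_{2,M_j}$ times an independent gamma variable of shape and mean $M_j/2$. Jensen's inequality in the gamma variable gives $H(1+x\beta_{2,M_j})\ge F(2x/M_j)$. By (8),

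$$\frac2{M_j}\ge m_j:=\frac{4\nu_j}{2+3\nu_j}.$$

Thus $H(1+xR_j)\ge F(m_jx)$.

Let $\mu=\sum_{j\ge2}m_j\alpha_j^2$. If $\mu>0$, then $Y$ is the convex combination of the variables $1+(\mu/m_j)R_j$ with weights $m_j\alpha_j^2/\mu$. Superadditivity gives

$$H(Y)\ge F(\mu)\ge\min\{\pi/2,\ 1+0.76\mu\}.\tag{10}$$

This also holds when $\mu=0$.

**Step 5: the matching bound on $w_\Sigma(a)$.** Since $s^2<\alpha_1^2=1$, we have $\frac\pi6w_\Sigma(a)^2\le\frac\pi2a^\top\Sigma a\le\frac\pi2$. By (10), it suffices to show

$$w_\Sigma(a)^2\le\frac6\pi(1+0.76\mu).\tag{11}$$

We have $b<1-2/\pi<4/11$. Put $z=5-11b\in(1,5)$ and $t=1-1/z$. A minimum is at most any convex combination, so

$$w_\Sigma(a)^2\le\sum_jc_j\alpha_j^2,\qquad c_j=\frac{3\lambda_j}z+t\,\psi(\lambda_j).$$

For $j=1$, the bound $\psi(\lambda_1)\le18/11$ and the identity $3\lambda_1-18/11=3z/11$ give $c_1\le21/11<6/\pi$.

For $j\ge2$, we have $c_j=m_jC(\nu_j)/4$, where

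$$C(\nu)=b(2+3\nu)\left(\frac3z+\frac{18t}{1+10b\nu}\right).$$

The function $(2+3\nu)/(1+10b\nu)$ is either nondecreasing or convex on $[0,1]$. The same is therefore true of $C$, so its maximum is at an endpoint. By the AM–GM inequality,

$$C(0)=\frac2{11}\left(105-18z-\frac{75}z\right)\le\frac2{11}\left(105-2\sqrt{1350}\right)<5.8.$$

Since $\psi(b)\le\psi(4/11)=24/17$,

$$C(1)=5\left(\frac{3b}z+t\,\psi(b)\right)\le5\left(\frac{24}{17}-\frac3{11}-\frac1z\Big(\frac{24}{17}-\frac{15}{11}\Big)\right)<5.7.$$

Hence $c_j\le1.45\,m_j<\frac6\pi\cdot0.76\,m_j$. This proves (11), and with it (9). ∎

### A.3 Proof of Theorem 5.2

Projection onto $\Theta$ increases neither distortion nor risk, so we may let the attacker see $\theta'=\theta-\Delta Z$. The distortion is at most $\Delta$.

Let $Z$ be any noise in the unit ball that is independent of $\theta$. The law of $(\theta',Z)$ is within total variation distance $\rho(\Delta)$ of the law of the independent pair $(\theta,Z)$. Guess $i$ succeeds exactly when $\hat g_i(\theta')-a_i\cdot\theta'$ is within $\epsilon_i$ of $\Delta a_i\cdot Z$. Therefore

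$$\Pi\le\rho(\Delta)+\sup_{y\in\mathbb R^d}\mathbb P\big(\exists i:\ |\Delta a_i\cdot Z-y_i|\le\epsilon_i\big).\tag{12}$$

Theorem 5.1 and a union bound show that the last term is at most $\kappa\Psi/\Delta$.

For the second claim, take $\Delta=\kappa\Psi/(T-T^2)$. This is at most $2\Psi/T$ when $T\le1/4$, so (4) gives $\Pi\le T$. The lower bound is Theorem 4.1. ∎

### A.4 Proof of Theorem 6.1

A Label Cover instance consists of a regular graph $(V,\mathcal E)$ and maps $\pi_{ev}:[n]\to[k]$, one for each edge $e$ and endpoint $v$. A labeling $A:V\to[n]$ satisfies $e=\{v,v'\}$ if $\pi_{ev}(A(v))=\pi_{ev'}(A(v'))$.

**Theorem A.3 ([9]; see [8, Theorem 2.1]).** *For all $\zeta,\gamma>0$ there are $n,k,t$, with $t$ depending only on $\zeta$, for which it is NP-hard to distinguish satisfiable instances from instances where every labeling satisfies less than a $\zeta$ fraction of the edges. This holds for instances with the following properties.*

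- *Every fiber of every $\pi_{ev}$ has at most $t$ elements.*
- *For each $v$, any two distinct labels collide under $\pi_{ev}$ for at most a $\gamma$ fraction of the edges at $v$.*
- *Any $\delta$ fraction of the vertices spans at least a $\delta^2/2$ fraction of the edges.*

Fix $\tau\in(0,1/2)$, and put $\eta=\tau^4$, $\zeta=\eta^{10}/1024$ and $\gamma=\zeta/t^4$. Let $\mathcal H$ be the subspace of vectors $b=(b_v)\in(\mathbb R^n)^V$ such that

$$\sum_{j\in\pi_{ev}^{-1}(l)}b_v(j)=\sum_{j\in\pi_{ev'}^{-1}(l)}b_{v'}(j)\qquad\text{for all }e=\{v,v'\}\text{ and }l\in[k].$$

The next lemma is the decoding argument of [8, §3.3], in the form we need.

**Lemma A.4.** *In a NO instance, for every $b\in\mathcal H$, the set $V_0=\{v:\|b_v\|_\infty\ge\eta,\ |b_v|\le1/\eta\}$ has fewer than $\eta|V|$ elements.*

*Proof.* Suppose not. For $v\in V_0$, let

$$L_v=\{j:|b_v(j)|\ge\eta/4\},\qquad L_v'=\{j:|b_v(j)|\ge\eta/(4t)\}.$$

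Then $|L_v|\le16/\eta^4$ and $|L'_v|\le16t^2/\eta^4$.

The set $V_0$ spans at least an $\eta^2/2$ fraction of the edges. Discard an edge if, at either endpoint $v$, the map $\pi_{ev}$ is not injective on $L'_v$. This removes at most a fraction $\gamma(16t^2/\eta^4)^2=\eta^2/4$ of all edges.

Take a remaining edge $\{v,v'\}$ and a label $j$ with $|b_v(j)|\ge\eta$. No other label in its fiber belongs to $L'_v$, so the fiber sum has absolute value at least $3\eta/4$. The matching fiber at $v'$ has the same sum and at most one element of $L'_{v'}$. It therefore contains a label $j'$ with $|b_{v'}(j')|\ge\eta/2$.

Label each $v\in V_0$ independently and uniformly from $L_v$. Each remaining edge is satisfied with probability at least $\eta^8/256$. The expected fraction of satisfied edges is thus at least $\zeta$, a contradiction. ∎

**The reduction.** Let $m$ be a large constant, and let $P$ be the orthogonal projection onto $\mathcal H$. It is a rational matrix, computable in polynomial time. The parameter is $\theta=(\theta^1,\dots,\theta^{3m})$, with $\theta^r\in(\mathbb R^n)^V$. The secrets are

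$$g_{r,v,z}(\theta)=z\cdot(P\theta^r)_v,\qquad r\in[3m],\ v\in V,\ z\in\{\pm1\}^n.$$

There are $d=3m|V|2^n$ of them, each with tolerance $1/d$. An identically zero secret certifies a NO instance, as the YES case below shows, so we may assume there is none.

Write $\Delta=D\sqrt{m|V|}$ and $\Lambda=\ln\frac1{1-T}$. We have $\Psi\le\sqrt q\sum_i\epsilon_i/|a_i|$. Hence a cube whose side has polynomial bit length satisfies (4), and makes $\rho(\Delta)$ smaller than any prescribed constant for $D\le2/\Lambda$.

**YES instances.** A satisfying labeling gives $b^*\in\mathcal H$ in which each $b_v^*$ is a standard basis vector. Divide the $3m$ blocks into $m$ triples. To each triple independently, add $D(u_1b^*,u_2b^*,u_3b^*)$, with $u$ uniform on $S^2$. The total noise has length $\Delta$.

Since $z\cdot b^*_v=\pm1$, Archimedes' theorem shows that the error in each secret is uniform on $[-D,D]$. A triple carries $d/m$ secrets, so fixed offsets breach it with probability at most $1/(mD)$. By independence and (12),

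$$\Pi\le1-\Big(1-\frac1{mD}\Big)^m+\rho(\Delta).$$

For $D=(1+\tau)/\Lambda$, this is at most $T$ once $m$ and the cube are large enough.

**NO instances.** Consider any mechanism with distortion at most $\Delta$. Fix a pair $\theta,\theta'$, and put $b^r=P(\theta^r-\theta'^r)/D$. The average of $|b_v^r|^2$ over $(r,v)$ is at most $1/3$. By Lemma A.4 and Markov's inequality, $\|b_v^r\|_\infty<\eta$ for all but a fraction $\eta+\eta^2\le\tau^2$ of the pairs $(r,v)$.

Let $c\in\mathbb R^n$ satisfy $\|c\|_\infty<\eta$, and let $z$ be uniform on $\{\pm1\}^n$. We claim that

$$\mathbb P_z(|z\cdot c|\le\tau)\ge\mathbb P\big(|\mathcal N(0,|c|^2+\tau)|\le\tau\big)-2\tau^2.$$

If $|c|<\tau^2$, this follows from Chebyshev's inequality. Otherwise, the Berry–Esseen theorem compares $z\cdot c$ with $\mathcal N(0,|c|^2)$, with error at most $2\|c\|_\infty/|c|\le2\tau^2$ on intervals. Increasing the variance only lowers the Gaussian probability, which proves the claim.

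The Gaussian probability is at least $f(|c|^2)$, where

$$f(s)=\sqrt{2/\pi}\;\tau e^{-\tau/2}(s+\tau)^{-1/2}.$$

The function $f$ is convex, decreasing and at most one. By Jensen's inequality, the fraction of secrets with $|g(\theta)-g(\theta')|\le\tau D$ is at least

$$p=f(1/3)-3\tau^2.$$

Note that $p/\tau\to\sqrt{6/\pi}=\kappa$ as $\tau\to0$.

The attacker guesses each secret as its value at $\theta'$, plus an independent uniform offset of half-width $\tau D+1/d$. Each of the secrets just counted is hit with probability $1/(d\tau D+1)$. Thus $\Pi\ge1-\exp\big(-dp/(d\tau D+1)\big)$. Since $d\ge m$, the constraint $\Pi\le T$ forces

$$D\ge\frac p{\tau\Lambda}-\frac1{m\tau}.$$

Take $\tau$ small and then $m$ large. The ratio between this bound and the YES bound $(1+\tau)/\Lambda$ then exceeds $\kappa'$. ∎

### A.5 Proof of Proposition 7.1

(1) The numbers $s_i=a_i^\top\Sigma a_i$ sum to at most one, and every probability vector $(s_i)$ is attainable. By Hölder's inequality, $\sum_i\epsilon_is_i^{-1/2}$ is minimized at $s_i\propto\epsilon_i^{2/3}$.

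(2) The matrix $\frac1d\sum_ia_ia_i^\top$ has nonnegative entries and row sums $k^2/q$, so its largest eigenvalue is $k^2/q$. The average of $a_i^\top\Sigma a_i$ is therefore at most $k^2/q$, and Jensen's inequality gives $\Phi\ge d\epsilon\sqrt q/k$. Equality holds at $\Sigma=\mathbf 1\mathbf 1^\top/q$. ∎

### A.6 Proof of Theorem 7.2

The objective in (1) is jointly continuous in $\Sigma$ and the $a_i$, with values in $(0,\infty]$. It is minimized over a compact set, so $\Psi(\theta)$ is continuous on $K$.

Fix $D>0$ and $\eta\in(0,1)$, and partition $\mathbb R^q$ into a grid of cubes. For each cube $Q$ meeting $K$, choose $\theta_Q\in Q\cap K$ and put $|v|_Q=|G(\theta_Q)^{1/2}v|$. By compactness, $\mathfrak D(\theta,\theta')\to0$ forces $|\theta-\theta'|\to0$, uniformly for $\theta\in K$.

Take the grid fine enough, and then $\delta$ small enough, that the following hold for all $\theta\in Q\cap K$.

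- (a) $|\Psi(\theta)-\Psi(\theta_Q)|\le\eta$.
- (b) If either of $\mathfrak D(\theta,\theta')$ and $|\theta-\theta'|_Q$ is at most $\delta D$, then $\theta'\in\Theta$ and the other is at most $(1+\eta)\delta D$.
- (c) If $|\theta-\theta'|_Q\le2\delta D$, then $|g_i(\theta)-g_i(\theta')-\nabla g_i(\theta_Q)\cdot(\theta-\theta')|\le\eta\delta\epsilon_i$ for all $i$.

**Upper bound.** When $\theta\in Q$, run Algorithm 1 in the norm $|\cdot|_Q$, with radius $\delta D$ and linear secrets $\nabla g_i(\theta_Q)\cdot\theta$. By (b), no projection is needed and the distortion is at most $(1+\eta)\delta D$.

Reveal $Q$ to the attacker. By (c), a successful guess of $g_i$ yields a guess of the corresponding linear secret within $(1+\eta)\delta\epsilon_i$. Each of the finitely many conditional priors has a density. Theorem 5.2 and (a) therefore give, as $\delta\to0$,

$$\Pi\le\frac{(1+\eta)\kappa\,(\mathbb E\Psi+\eta)}D+o(1).$$

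For any $D>\kappa\,\mathbb E\Psi/T$, this is below $T$ when $\eta$ and $\delta$ are small.

**Lower bound.** Consider any mechanism with distortion at most $\delta D$. The attacker finds the cube $Q$ containing $\theta'$ and guesses $g_i(\theta')+Y_i$. Here the $Y_i$ are the offsets of the first attack in App. A.1, for the linear secrets of $Q$, radius $(1+\eta)\delta D$ and tolerances $(1-\eta)\delta\epsilon_i$. If $Q$ misses $K$, the guesses are arbitrary.

The prior has a density, so $\theta$ and $\theta'$ lie in the same cube with probability $1-o(1)$, uniformly over mechanisms. The attack works for each fixed error vector, so (a)–(c) give

$$\Pi\ge\frac{(1-\eta)(\mathbb E\Psi-\eta)}{(1+\eta)D+3\max_K\Psi}-o(1).$$

For any $0<D<\mathbb E\Psi/T-3\max_K\Psi$, this exceeds $T$ when $\eta$ and $\delta$ are small. ∎
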